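# A Short Proof of the Width Bounds for Counterfactual Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual queries on a structural causal model can be answered on a network that holds one copy of the model for each world under consideration. Han, Chen and Darwiche showed that if the model has treewidth $w$, then its $N$-world network has treewidth at most $N(w+1)-1$, and that the same holds for causal treewidth. For twin networks the bound is $2w+1$. We derive all of these bounds from one short, constructive argument. We keep a jointree of the model intact and attach the copied families to it as new leaves. Each thinning step on the original jointree can then be repeated on the same edge of the new one. The argument also covers generalized $N$-world networks, for which the earlier bound concerned only treewidth.

## 1 Introduction

Causal questions are commonly arranged on three levels: what follows from an observation, what follows from an action, and what would have followed from an action that was not taken [Pearl, 2009]. Questions of the last kind are *counterfactual*. They can be answered using a *structural causal model* (SCM), which has a directed acyclic graph (DAG) called its *base network*. The roots of this network are random, and every other variable is *functional*, meaning that its parents determine its value.

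A counterfactual query refers to several worlds that have some root variables in common. Two worlds are represented by a *twin network* [Balke and Pearl, 1994], and more by a *parallel worlds model* [Avin et al., 2005]. The query then becomes an ordinary inference problem on the larger network. Its cost is at most exponential in the network's *treewidth*, or in its *causal treewidth* if one exploits functional variables [Darwiche, 2020; 2021; Chen and Darwiche, 2022]. The second parameter never exceeds the first and can be much smaller.

How much can these parameters grow when worlds are added? Han et al. [2023] proved that each grows from $w$ to at most $2w+1$ for two worlds, and to at most $N(w+1)-1$ for $N$ worlds (their Corollaries 2 and 5 and Theorem 4). They obtain the treewidth bound by induction along an elimination order. For causal treewidth, they recursively duplicate subtrees of a jointree, which creates three kinds of edges. They compute the separators of each kind, and then show, kind by kind, that the *thinning* steps defining causal treewidth carry over. For $N$ worlds they repeat the induction and treat causal treewidth by analogy.

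We show that it suffices to attach new leaves to the jointree. This removes the elimination orders, the recursion, the three-way case analysis and the separate treatment of $N$ worlds. Separators also need not be computed, since a single inclusion between them is enough.

Two ingredients come from earlier work. The idea of repeating the thinning steps of the base jointree is due to Han et al. [2023]. Replacing each vertex in a tree decomposition by all of its copies is a standard way to bound the treewidth of graph products; see, for example, [Wood, 2011, Theorem 10.2] and [Hickingbotham and Wood, 2021]. That device already gives a quick proof for ordinary treewidth, and we claim no novelty for this case. It does not settle causal treewidth, because thinned clusters need not form a tree decomposition. Our contribution is a construction on which repeating the thinning steps is immediate.

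We fix definitions in Section 2. In Section 3 we give the construction and apply it to twin networks, and in Section 4 we apply it to any number of worlds.

## 2 Technical Preliminaries

We use the definitions of Han et al. [2023] but none of their results. All proofs are in Appendix A. A *network* is a DAG in which some variables are marked as functional. The *family* $f_X$ of a variable $X$ consists of $X$ and its parents.

### 2.1 Jointrees and Treewidth

A *jointree* for a network is a tree in which every leaf *hosts* exactly one family and every family has at least one host. Other nodes host nothing. A leaf *mentions* the variables of the family it hosts.

The *separator* $\mathbf S_{ij}$ of an edge $(i,j)$ is the set of variables mentioned on both sides of that edge. The *cluster* $\mathbf C_i$ of a leaf $i$ is the family it hosts. The cluster of any other node is the union of the separators on its edges. The *width* of the jointree is $\max_i|\mathbf C_i|-1$.

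The *treewidth* of a network is the least width of a jointree for it. This agrees with the usual definition by elimination orders [Darwiche, 2009, Ch. 9].

### 2.2 Thinning and Causal Treewidth

A *thinning step* removes a functional variable $X$ from a separator $\mathbf S_{ij}$. It must be justified by one of two rules, which refer to the current separators [Chen and Darwiche, 2022].

- **Rule 1.** The edge $(i,j)$ lies on the path between two hosts of $f_X$, and all separators on this path contain $X$.
- **Rule 2.** One end of the edge, say $i$, is not a leaf, and no other separator at $i$ contains $X$.

(Han et al. leave the words "not a leaf" unstated. The bounds hold with or without them; see the remark in Appendix A.)

Clusters and width are always computed from the current separators, so a thinning step cannot increase the width. A *thinned jointree* results from taking steps until no rule applies. The *causal treewidth* of a network is the least width of a thinned jointree for it, where jointrees are required to have size polynomial in the number of variables.

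## 3 The (Causal) Treewidth of Twin Networks

We first isolate the properties of twin networks that we need, and then build their jointrees.

### 3.1 Expansions of a network

**Definition 1.** The *twin network* of a base network $G$ has two variables $X^1,X^2$ for each non-root $X$ of $G$, and a single variable $U=U^1=U^2$ for each root $U$. Each edge $P\to X$ of $G$ gives the edges $P^1\to X^1$ and $P^2\to X^2$.

The variables $X^1,X^2$ inherit the mechanism of $X$, so they are functional if $X$ is. A twin network is therefore a 2-expansion of its base network, in the following sense.

**Definition 2.** Let $G$ and $G'$ be networks. Suppose the variables of $G'$ are partitioned into nonempty sets of size at most $N$, one for each variable $X$ of $G$, whose members we call the *copies* of $X$. For a set $\mathbf X$ of variables of $G$, let $\widehat{\mathbf X}$ be the set of all their copies. Then $G'$ is an *$N$-expansion* of $G$ if every copy $X'$ of every variable $X$ satisfies:

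- **(E1)** $f_{X'}\subseteq\widehat{f_X}$;
- **(E2)** if $X$ is functional, then so is $X'$.

### 3.2 Expanded jointrees

**Definition 3.** Let $\mathcal T$ be a jointree for $G$, and let $G'$ be an expansion of $G$. The *expanded jointree* $\mathcal T'$ is obtained from $\mathcal T$ as follows. If leaf $\ell$ hosts $f_X$, then for each copy $X'$ of $X$, attach to $\ell$ a new leaf $\ell_{X'}$ that hosts $f_{X'}$. The node $\ell$ stops being a host. We call the edges of $\mathcal T$ *old* and the added edges *new*.

The leaves of $\mathcal T'$ are exactly the added nodes, and $f_{X'}$ has as many hosts in $\mathcal T'$ as $f_X$ has in $\mathcal T$. Hence $\mathcal T'$ is a jointree for $G'$.

For an example, take the SCM with edges $U\to X$, $X\to Y$ and $X\to Z$. Let $\mathcal T$ have two adjacent non-leaf nodes $i$ and $j$. The leaves at $i$ host $f_U,f_X,f_Y$, and the leaves at $j$ host $f_X,f_Z$. The separator of $(i,j)$ is $\{U,X\}$, and Rule 1 thins it to $\{U\}$ using the two hosts of $f_X$. In the expanded jointree for the twin network, this separator is $\{U,X^1,X^2\}$. Each former host of $f_X$ now carries one leaf for $f_{X^1}$ and one for $f_{X^2}$. Two uses of Rule 1 therefore thin the separator to $\{U\}$ again.

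The next result shows that thinning always carries over in this way.

**Theorem 1.** *Let $G'$ be an expansion of $G$, and let $\mathcal T$ be a jointree for $G$. Apply any sequence of thinning steps to $\mathcal T$. Whenever a step removes $X$ from the separator of an edge, remove from the separator of the same edge in $\mathcal T'$ every copy of $X$ that it contains. These removals are valid thinning steps. Afterwards, each cluster of $\mathcal T'$ is contained in $\widehat{\mathbf C}$ for some cluster $\mathbf C$ of $\mathcal T$.*

The empty sequence gives a bound on treewidth, and an exhaustive sequence gives a bound on causal treewidth.

**Corollary 1.** *If $G$ has (causal) treewidth $w$, then every $N$-expansion of $G$ has (causal) treewidth at most $N(w+1)-1$.*

Taking $N=2$ gives the first main result of Han et al. [2023].

**Corollary 2.** *A base network of (causal) treewidth $w$ has a twin network of (causal) treewidth at most $2w+1$.*

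The construction applies to any base jointree, optimal or not. If that jointree has $n$ nodes, the expanded one has at most $(N+1)n$. For twin networks this is $3n$, against $2n$ for the recursive construction of Han et al. The difference does not affect the width bounds.

## 4 Reasoning with Any Number of Worlds

Some queries need more than two worlds, and some applications let root variables differ between worlds. The following networks of Han et al. [2023] accommodate both.

**Definition 4.** Let $\mathbf R$ be a set of variables of a base network $G$, and let $N\ge1$. Replace each $X\notin\mathbf R$ by $X^1,\dots,X^N$, and write $X^1=\dots=X^N=X$ for $X\in\mathbf R$. For each edge $P\to X$ of $G$ and each $a\in\{1,\dots,N\}$, include the edge $P^a\to X^a$.

- If $\mathbf R$ contains only roots, the result is an *$N$-world network*.
- If $\mathbf R$ is arbitrary, and edges $X^a\to X^b$ with $X\notin\mathbf R$ and $a<b$ may be added, the result is a *generalized $N$-world network*.

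As before, copies of functional variables are functional. This is automatic in SCMs, since a copy of a non-root is a non-root. All of these networks are $N$-expansions, which gives the general result.

**Corollary 3.** *A base network of (causal) treewidth $w$ has $N$-world networks, and generalized $N$-world networks, of (causal) treewidth at most $N(w+1)-1$.*

For $N$-world networks, this is Theorem 4 of Han et al. [2023]. For generalized networks, their Appendix D proves the treewidth bound, and Corollary 3 adds the bound on causal treewidth.

## 5 Conclusion

We proved the bound $N(w+1)-1$ for both treewidth and causal treewidth using a single construction, which attaches new leaves to a jointree of the base network. Each resulting cluster consists of copies of the variables in one base cluster. If variables have at most $d$ values, then cluster tables with at most $d^{w+1}$ entries become tables with at most $d^{N(w+1)}$ entries. This recovers the conclusion of Han et al. that, for algorithms governed by (causal) treewidth, reasoning about two worlds is at most quadratically harder than reasoning about one.

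## A Proofs

### Proof of Theorem 1

Write $\mathbf S,\mathbf C$ for the current separators and clusters of $\mathcal T$, and $\mathbf S',\mathbf C'$ for those of $\mathcal T'$. We first show that, initially and after each step has been repeated,

$$\mathbf S'_{ij}\subseteq\widehat{\mathbf S_{ij}}\quad\text{for every old edge }(i,j).\tag{1}$$

If a new leaf $\ell_{X'}$ mentions a copy of $Y$, then $\ell$ mentions $Y$ in $\mathcal T$, by (E1). These two nodes are on the same side of every old edge, so (1) holds initially. It persists because a variable and its copies leave an edge together.

Next, suppose a step removes $X$ from $\mathbf S_{ij}$, and let $X'\in\mathbf S'_{ij}$ be a copy of $X$. Then $X'$ is functional by (E2), and the same rule justifies its removal.

- *Rule 1, with hosts $\ell$ and $m$.* The path from $\ell_{X'}$ to $m_{X'}$ is the path from $\ell$ to $m$ together with two new edges. Both of its ends host $f_{X'}$, so all of its separators initially contained $X'$. They still do, since we never thin new edges and no earlier step removed $X$ from the path between $\ell$ and $m$.
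- *Rule 2, at node $i$.* Since $i$ is not a leaf of $\mathcal T$, it has the same edges in both trees. No other separator at $i$ contains $X$ in $\mathcal T$, so by (1) none contains $X'$ in $\mathcal T'$.

Finally, we bound the clusters. If $i$ is not a leaf of $\mathcal T$, then (1) gives $\mathbf C'_i\subseteq\widehat{\mathbf C_i}$. If $\ell$ is a leaf of $\mathcal T$ that hosts $f_X$, then every edge at $\ell$ in $\mathcal T'$ has a side whose leaves all host families of copies of $X$. By (E1), the clusters of $\ell$ and of its new leaves are therefore contained in $\widehat{f_X}=\widehat{\mathbf C_\ell}$. ∎

### Proof of Corollary 1

Take a (thinned) jointree $\mathcal T$ of width $w$ for $G$, and apply Theorem 1 to the steps that produced it. For treewidth there are no steps. Every cluster of $\mathcal T'$ then has at most $N(w+1)$ variables.

For causal treewidth, continue thinning $\mathcal T'$ until no rule applies, which cannot increase its width. It remains to check the size requirement. Let $v$ and $v'\ge v$ be the numbers of variables in $G$ and $G'$. Each leaf of $\mathcal T$ receives at most $v'$ new leaves, so $\mathcal T'$ has at most $(v'+1)|\mathcal T|$ nodes. This is polynomial in $v'$ when $|\mathcal T|$ is polynomial in $v$. ∎

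### Proof of Corollaries 2 and 3

In Definitions 1 and 4, let the copies of $X$ be the variables $X^a$. Every parent of $X^a$ is a copy of $X$ or of a parent of $X$, which is (E1). Condition (E2) is part of the definition of these networks. Now apply Corollary 1. ∎

**Remark.** Suppose Rule 2 were also allowed at leaves. Exhaustive thinning would then remove every functional variable $X$ from every separator, because any nonempty set of edges carrying $X$ has a node that meets exactly one of them. The thinned separators of both trees would thus be the non-functional parts of the initial ones. By (E2) they would still satisfy (1), so the bound on clusters and the three corollaries would be unchanged.
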